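# A sharp threshold for random absolute value equations and the Douglas–Rachford splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Douglas–Rachford splitting method is known to solve every solvable absolute value equation (AVE) $Ax-|x|-b=0$ with $\|A^{-1}\|\le 1$. We determine how far its range extends for typical data. Let $A$ have prescribed singular values and random singular vectors, let $b$ be Gaussian, and put $g(A)=\|A^{-1}\|_F/\sqrt n$. We prove that $g(A)=1$ is a sharp threshold whenever $\|A^{-1}\|=o(\sqrt n/\log n)$. Below it, with high probability, the AVE is solvable for every right-hand side, it has exactly one solution for the given $b$, and the exact and inexact Douglas–Rachford methods converge linearly to that solution. Above it, with high probability, there is no solution, although the expected number of solutions is one on both sides. We also prove a dimension-free solvability bound for every matrix distribution that has a density and is invariant under signed permutations of the rows.

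## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for a vector $x$ with
$$Ax-|x|-b=0,\tag{1.1}$$
where $|x|$ is taken entrywise. Deciding its solvability is NP-hard [1]. Mangasarian and Meyer [2] proved that it has a unique solution for every $b$ if $\sigma_{\min}(A)>1$, that is, if $\|A^{-1}\|<1$. The exact condition for this property involves $2^n$ determinants [3, Theorem 2.1]. Radons and Tonelli-Cueto [4] study the weaker property of solvability for every $b$ by means of the mapping degree.

The convergence theory also rests on worst-case conditions. The generalized Newton method converges if $\|A^{-1}\|<1/3$ [5] or $\|A^{-1}\|_\infty<1/2$ [3]. Recent work treats pivoting under $\|A^{-1}\|_\infty<1$ [6], randomized iterations under singular value conditions [7], and monotone equations [8].

Chen, Yu and Han [9] proposed a Douglas–Rachford splitting method in order to enlarge the class of equations that can be solved numerically. Its basic form is
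$$x^{k+1}=\Big(1-\frac\gamma2\Big)x^k+\frac\gamma2A^{-1}(|x^k|+b),\tag{1.2}$$
and for $0<\gamma<2$ it converges linearly if $\|A^{-1}\|\le1$ and a solution exists. They also recall that Mangasarian's algorithms [1, 10] solve nearly all random solvable test problems without any theoretical guarantee. Two questions arise. Which random equations are solvable, and which of these does (1.2) solve?

We show that the two questions have the same answer. It is expressed by the root mean square of the singular values of $A^{-1}$,
$$g(A)=\frac{\|A^{-1}\|_F}{\sqrt n}=\Big(\frac1n\sum_{i=1}^n\sigma_i(A)^{-2}\Big)^{1/2}.$$
Let $A$ have arbitrary prescribed singular values and uniformly random singular vectors. This is the dense counterpart of the test matrices in [5, 9]. Let $b$ be an independent standard Gaussian vector, and fix $\varepsilon$ and $\gamma$. Suppose that $\|A^{-1}\|\le K$, where $K\ge3$ and $n\ge C(K\log K)^2$. Theorem 4.2 states that, with probability at least $1-Ce^{-cn/K^2}$:

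1. If $g(A)\le1-\varepsilon$, then (1.1) is solvable for every right-hand side. For the given $b$ the solution is unique, and (1.2) converges to it linearly from $x^0=0$, even with inexact linear solves.
2. If $g(A)\ge1+\varepsilon$, then (1.1) has no solution.

Thus $\|A^{-1}\|$ may be almost as large as $\sqrt n$, and in this model no algorithm has a larger threshold than (1.2). The first case includes matrices for which uniqueness fails for some $b$ (Example 5.1), so it cannot be obtained from a global contraction in any norm. By the reformulation in [2], the theorem also locates the threshold at which $(A+I)(A-I)^{-1}$ ceases to be a $Q$-matrix.

As a boundary of *local stability*, the value $g=1$ is to be expected. The number $g$ is the outer radius in the single ring theorem [11], and the same boundary appears in the mean-field theory of random neural networks [12]. These results do not settle solvability or exact convergence. Moreover, in related smooth models the mean number of equilibria becomes exponentially large beyond the boundary [13], whereas here the solutions disappear.

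Several of our tools come from elsewhere. Sign invariance is classical in the average-case analysis of pivoting methods [14], and comparison with a planted model is standard for random constraint satisfaction [15]. Theorem 3.2 uses second moments of characteristic polynomials, as in [16, 17]. Lemma 4.1 is the conditioning argument of [18, 19], and [20] also follows such an initial phase with a local analysis. The two main additions are a statistic that detects a planted solution exactly when $g>1$, and a norm built from sparse vectors in which (1.2) contracts despite sign changes.

Section 2 collects notation and tools. Section 3 studies solvability. Section 4 proves convergence and the threshold theorem. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $D(x)=\operatorname{diag}(\operatorname{sign}x)$. The set of diagonal matrices with diagonal entries $\pm1$ is $\mathcal D$. For an index set $T$, the restriction of $y$ to $T$ is $y_T$, and $\|y\|_{(t)}=\max_{|T|=t}\|y_T\|$. A vector is *$t$-sparse* if it has at most $t$ nonzero entries. The letters $c,C$ denote positive constants that may change from line to line.

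Throughout, $S=A^{-1}$, $g=g(A)$, and $N=N(A,b)$ is the number of solutions of (1.1). We call $A$ *universally solvable* if (1.1) has a solution for every $b$. The *orthogonal model* is
$$A=U\operatorname{diag}(\sigma_1,\dots,\sigma_n)V^T,$$
where the $\sigma_i>0$ are fixed and $U,V$ are independent Haar-distributed orthogonal matrices.

The following facts are standard; see [21, Chapters 3–5].

**Lemma 2.1.** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$. For a fixed matrix $M$ with $\|M\|\le K$, a fixed vector $v$, and $t>0$,*
$$\mathbb P\Big(\Big|\|Mu\|-\frac{\|M\|_F}{\sqrt d}\Big|>t\Big)\le Ce^{-ct^2d/K^2},\qquad \mathbb P\big(|\langle u,v\rangle|>t\|v\|\big)\le Ce^{-ct^2d},$$
*and $\mathbb P(\|u\|_1<\frac34\sqrt d)\le Ce^{-cd}$.*

*For $0<\eta<1$, the sphere has an $\eta$-net with at most $(1+2/\eta)^d$ points. The maximum of a seminorm on the sphere is at most $(1-\eta)^{-1}$ times its maximum on the net.*

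The next lemma is the usual degree argument; compare [4].

**Lemma 2.2.** *A nonsingular matrix $A$ is universally solvable in either of the following cases.*

*(i) There are no $x\ne0$ and $\lambda\ge1$ with $S|x|=\lambda x$.*

*(ii) All matrices $A-D$, $D\in\mathcal D$, are nonsingular, and for some $b$ the AVE has exactly one solution, which has no zero entry.*

*Proof.* In both cases the positively homogeneous map $x\mapsto x-S|x|$ vanishes only at $0$. It is therefore proper, and it is onto if its Brouwer degree is nonzero. In case (i), the proper homotopy $x-tS|x|$, $0\le t\le1$, shows that the degree is $1$. In case (ii), a regular value has exactly one preimage, so the degree is $\pm1$. ∎

**Lemma 2.3.** *In the orthogonal model with $g\neq1$, all matrices $A-D$, $D\in\mathcal D$, are almost surely nonsingular.*

*Proof.* Since $DA$ has the law of $A$, it suffices to treat $A-I$. Choose $j$ with $\sigma_j\ne1$. The analytic function $\det(A-I)$ of $(U,V)$ is nonzero whenever $U=VD$ with $D\in\mathcal D$ and $D_{ii}=-1$ for $i\ne j$. Such pairs occur in all four components of $O(n)\times O(n)$. Hence its zero set has measure zero. ∎

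## 3 A replacement for the sufficient condition $\sigma_{\min}(A)>1$

We begin with an identity that reduces the counting of solutions to one linear system.

**Theorem 3.1.** *Suppose that $DA$ has the law of $A$ for all $D\in\mathcal D$, and let $b$ be an independent standard Gaussian vector. On the event $\Omega=\{\det(A-I)\ne0\}$, put $z=(A-I)^{-1}b$ and $Z=D(z)$. Then, for every measurable $f\ge0$,*
$$\mathbb E\big[N(A,b)f(A,b)\big]=\mathbb E\big[1_\Omega\, f(ZA,Zb)\big].\tag{3.1}$$
*In particular, $\mathbb EN=\mathbb P(\Omega)\le1$ and*
$$\mathbb P(N\ge2)\le\mathbb P(N=0).\tag{3.2}$$

*Proof.* Almost surely, $b$ lies outside the range of each singular $A-D$, and $(A-D)^{-1}b$ has no zero entry for each nonsingular $A-D$. Hence $N$ counts those $D\in\mathcal D$ for which
$$(A-D)^{-1}b=(DA-I)^{-1}Db$$
exists and has sign matrix $D$. In the term belonging to $D$, replace $(A,b)$ by $(DA,Db)$, which has the same law. This term becomes $\mathbb E[1_\Omega1_{\{Z=D\}}f(DA,Db)]$, and summing over $D$ gives (3.1). Finally, $1\ge\mathbb EN\ge1-\mathbb P(N=0)+\mathbb P(N\ge2)$. ∎

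By (3.2), existence with high probability implies uniqueness with high probability. Our first existence result needs only a finite symmetry group and no bound on $\|A^{-1}\|$.

**Theorem 3.2.** *Let $A$ have a density, and let its law be invariant under permutations and sign changes of the rows. Then*
$$\mathbb P(A\text{ is not universally solvable})\le\mathbb E\min\{1,4g(A)^2\}.$$
*For an independent standard Gaussian $b$, the probability that $N\neq1$ is at most twice this bound.*

*Proof.* Write $A=\Pi A_0$, where $A_0$ has the law of $A$ and $\Pi$ is an independent uniform signed permutation matrix. Condition on $A_0$. This fixes $g$, and we may assume $g<1/2$.

Outside a proper algebraic set of matrices $A_0$, every $\Pi A_0$ has simple eigenvalues and eigenvectors without zero entries. Indeed, a zero entry forces a common eigenvalue with a principal submatrix of order $n-1$.

Let $\nu$ be the number of eigenvalues of $S$ of modulus at least one. If condition (i) of Lemma 2.2 fails, then for some $D\in\mathcal D$ the matrix $SD$ has an eigenvector in the orthant $\{Dx\ge0\}$ with a real eigenvalue $\lambda\ge1$. The matrices $SD$ and $-S$ have the law of $S$, and each real eigenline of $S$ meets exactly two orthants away from the origin. A union bound over $D$ gives
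$$\mathbb P(A\text{ is not universally solvable})\le2\,\mathbb E\,\#\{\text{real eigenvalues }\lambda\ge1\text{ of }S\}\le\mathbb E\nu.\tag{3.3}$$

Let $a_k$ be the sum of the principal minors of $S$ of order $k$, with $a_0=1$. The random column signs make distinct principal minors uncorrelated. The random permutation, the Cauchy–Binet formula and Maclaurin's inequality then give
$$\mathbb Ea_k^2=\binom nk^{-1}\sum_{|T|=|T'|=k}\big(\det (A_0^{-1})_{T,T'}\big)^2=\binom nk^{-1}\sum_{|T|=k}\ \prod_{i\in T}\sigma_i^{-2}\le g^{2k}.$$
Apply Jensen's formula and Parseval's identity to $\det(I-\zeta S)$ on the circle $|\zeta|=g^{-1/2}$. With $\lambda_j$ denoting the eigenvalues of $S$, we get
$$g^{-\nu}\le\prod_j\max\{1,|\lambda_j|^2/g\}\le\sum_kg^{-k}a_k^2.$$
Consequently
$$1+(g^{-1}-1)\,\mathbb E\nu\le\mathbb E\,g^{-\nu}\le(1-g)^{-1},\tag{3.4}$$
so $\mathbb E\nu\le g^2/(1-g)^2\le4g^2$. Now average over $A_0$. The last assertion follows from (3.2). ∎

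We turn to nonexistence. In the orthogonal model, Lemma 2.3 gives $\mathbb EN=1$ for every $g>1$, so the first moment alone proves nothing. The right side of (3.1) describes instances with a planted solution. We show that in those instances $\mathbf 1$ is in an atypical position relative to $(A,b)$.

**Theorem 3.3.** *Consider the orthogonal model with an independent standard Gaussian $b$. Suppose that $0<\varepsilon\le1$, $K>0$ and*
$$\frac1n\sum_{i=1}^n\min\{\sigma_i^{-2},K^2\}\ge1+\varepsilon.$$
*Then $\mathbb P(N\ge1)\le Ce^{-c\varepsilon^2n/K^2}$, with absolute constants $c,C$.*

*Proof.* Note that $K>1$. We may assume $n\ge100/\varepsilon$, since otherwise the bound is trivial for large $C$. Call an event *rare* if its probability is at most $Ce^{-c\varepsilon^2n/K^2}$, and put $\delta=\varepsilon/10$.

Choose $t\le K$ so that the matrix
$$R=U\operatorname{diag}\big(\min\{\sigma_i^{-1},t\}\big)U^T$$
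satisfies $\|R\|_F^2=(1+\varepsilon)n$. It is a function of $AA^T$. Also $\|R\|\le K$, and $\|Ry\|\le\|Sy\|$ for all $y$. Call a unit vector $\xi$ *typical* for $(A,b)$ if
$$\|R\xi\|^2\ge1+\varepsilon-\delta,\qquad|\langle R\xi,Rb\rangle|\le\delta\|Rb\|.\tag{3.5}$$
For orthogonal $O$ and $O'$, this holds if and only if $O\xi$ is typical for $(OAO',Ob)$.

Let $f(A,b)$ be the indicator that $\mathbf 1/\sqrt n$ is typical. By Lemma 2.1 and the bound $\|R^2b\|\le K\|Rb\|$, an independent uniform unit vector is typical outside a rare event. By invariance, $\{f=0\}$ is rare. Identity (3.1) gives
$$\mathbb P(N\ge1)\le\mathbb P(f=0)+\mathbb P\big(\operatorname{sign}(z)/\sqrt n\text{ is typical for }(A,b)\big).\tag{3.6}$$

To estimate the last term, replace $(A,b)$ by $(OAO^T,Ob)$, where $O$ is an independent Haar matrix. This preserves the law and changes $z$ to $Oz$. So the last term is the probability that
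$$\xi=O^T\operatorname{sign}(Oz)/\sqrt n$$
is typical for $(A,b)$.

Fix $(A,b)$ and rescale $b$ so that $\|z\|=1$, which does not affect (3.5). The law of $\xi$ is invariant under orthogonal maps that fix $z$. Hence
$$\xi=\mu z+\sqrt{1-\mu^2}\,w,\qquad\mu=\|Oz\|_1/\sqrt n,$$
where $w$ is uniform on the unit sphere of $z^\perp$. By Lemma 2.1, outside a rare event,
$$\mu\ge\tfrac34,\quad\|Rw\|^2\le1+\varepsilon+\delta,\quad|\langle Rw,Rz\rangle|\le\delta\|Rz\|,\quad|\langle Rw,Rb\rangle|\le\delta\|Rb\|.\tag{3.7}$$

Suppose that (3.5) and (3.7) both hold. Then $|\langle Rz,Rb\rangle|\le3\delta\|Rb\|$. Since $z=S(z+b)$,
$$1\ge\|R(z+b)\|^2\ge\|Rz\|^2-6\delta\|Rb\|+\|Rb\|^2\ge\|Rz\|^2-9\delta^2.$$
Thus $\|Rz\|^2\le1+\delta$, and
$$\|R\xi\|^2\le\mu^2(1+\delta)+2\delta+(1-\mu^2)(1+\varepsilon+\delta)\le1+\varepsilon-\tfrac9{16}\varepsilon+3\delta<1+\varepsilon-\delta.$$
This contradicts (3.5). Both events on the right of (3.6) are therefore rare. ∎

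## 4 The methods and convergence

Put
$$p(x)=A^{-1}(Ax-|x|-b)=x-S|x|-Sb.$$
We use the methods of [9] with the identity as preconditioner, and we also allow $\gamma=2$.

**Algorithm 4.1 (Exact and inexact Douglas–Rachford splitting).** Choose $x^0$, $\gamma\in(0,2]$ and $\alpha\in[0,1]$, and set $\theta=\gamma/2$. For $k=0,1,\dots$, take any point
$$x^{k+1}=x^k-\theta p(x^k)+r^k\qquad\text{with}\qquad\|r^k\|\le\alpha\|p(x^k)\|.\tag{4.1}$$

The choice $r^k=0$ gives (1.2). The inexactness test of [9] reads $\|2Ar^k\|\le\alpha_k\|Ap(x^k)\|$, and it implies (4.1) when $\alpha_k\|A\|\|A^{-1}\|\le2\alpha$. The errors $r^k$ may depend on $A$ in any way.

The exact method sees $S$ only through products with vectors. We call $q_1,\dots,q_m$ *adaptive queries* if $q_1$ is fixed and each $q_{j+1}$ is a Borel function of $Sq_1,\dots,Sq_j$. The next three lemmas concern the orthogonal model.

**Lemma 4.1.** *For adaptive queries $q_1,\dots,q_m$ with $m\le n$, there is a random orthogonal matrix $O$ such that $SO$ has the law of $S$ and the span of the first $m$ columns of $O$ contains the queries.*

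*Proof.* We construct $O_1,\dots,O_m$ so that $O_j$ has these properties for the first $j$ queries and is a function of the first $j-1$ columns of $SO_j$. The matrix $O_1$ can be chosen deterministically.

The first $j$ columns of $SO_j$ determine $O_j$ and $Sq_1,\dots,Sq_j$, and hence $q_{j+1}$. Choose $P\in O(n-j)$ as a Borel function of these columns, so that $q_{j+1}$ lies in the span of the first $j+1$ columns of $O_{j+1}=O_j\operatorname{diag}(I_j,P)$. Given the first $j$ columns of $SO_j$, the law of its remaining block is invariant under right multiplication by $O(n-j)$. Hence $SO_{j+1}$ has the law of $SO_j$. ∎

**Lemma 4.2.** *Let $g\le1$, $K\ge1$, $\|S\|\le K$, and $L=n/K^2$. For each $\delta\in(0,1)$ there is $c_0>0$, depending only on $\delta$, with the following property. Suppose that $2s\le n$ and*
$$m\le c_0L,\qquad\binom n{2s}5^{2s}\le e^{c_0L/2}.\tag{4.2}$$
*Then, with probability at least $1-Ce^{-c_0L}$, every $q$ in the span of $m$ adaptive queries satisfies*
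$$\|Sq\|\le(g+\delta)\|q\|,\qquad\|Sq\|_{(2s)}\le\delta\|q\|.\tag{4.3}$$

*Proof.* By Lemma 4.1, we may replace the span by a fixed subspace of dimension $m$. For fixed unit vectors $q$ and $z$, Lemma 2.1 shows that each of the inequalities
$$\|Sq\|\le g+\delta/2,\qquad|\langle z,Sq\rangle|\le\delta/4$$
fails with probability at most $Ce^{-c\delta^2L}$.

Apply the first on a $\delta/4$-net of the unit sphere of the subspace, which has at most $(12/\delta)^m$ points. Apply the second with $q$ in a $1/2$-net of that sphere, and with $z$ in a $1/2$-net for each support of size $2s$. There are at most $5^m\binom n{2s}5^{2s}$ such pairs. For small $c_0$, a union bound and the net estimate of Lemma 2.1 give (4.3). ∎

**Lemma 4.3.** *Let $2m\le s\le n$ and $\tau=10^{-4}(s/n)^4$. With probability at least $1-(s/n)^{s/4}-e^{-n/2}$, every $q$ in the span of $m$ adaptive queries satisfies*
$$\|(Sq)_T\|\ge\tau\|Sq\|\qquad\text{whenever }|T|=s.$$

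*Proof.* By Lemma 4.1 and left invariance, the vectors $Sq$ lie in a uniformly distributed subspace of dimension $m$. Represent it as the range of a standard Gaussian $n\times m$ matrix $\Gamma$. With probability at least $1-e^{-n/2}$ we have $\|\Gamma\|\le3\sqrt n$.

Put $t=3\cdot10^{-4}(s/n)^3$, and take a net of the unit sphere of $\mathbb R^m$ with mesh $\frac t3\sqrt{s/n}$. If $\|(\Gamma v)_T\|\le t\sqrt s$ for a unit vector $v$, then $\|(\Gamma v')_T\|\le2t\sqrt s$ for a point $v'$ of the net. For fixed $T$ and $v'$, bounding the Gaussian density shows that this has probability at most $(4t)^s$. The union over $T$ and $v'$ has probability at most
$$(en/s)^s\big(9\sqrt{n/s}\,/t\big)^{s/2}(4t)^s\le(s/n)^{s/4}.$$
Outside these events, $\|(\Gamma v)_T\|\ge t\sqrt s\ge\tau\|\Gamma v\|$ for all unit $v$ and all $T$. ∎

These lemmas control only finitely many exact steps. The next theorem controls all steps and allows errors. It covers two kinds of data.

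**(a)** The vectors $b\ne0$ and $x^0$ are fixed.

**(b)** We have $b=Ax^*-|x^*|$, where $x^*$ is uniform on $[-1,1]^n$, $x^0\in[-1,1]^n$, and $(x^*,x^0)$ is independent of $A$. Up to scaling, this is how right-hand sides and starting points are generated for the random tests in [9].

**Theorem 4.1.** *For $\varepsilon\in(0,1)$ and $\gamma\in(0,2]$ there are $c,C>0$ with the following property. Consider the orthogonal model with*
$$g\le1-\varepsilon,\qquad\|A^{-1}\|\le K,\qquad K\ge3,\qquad n\ge C(K\log K)^2,$$
*and with data (a) or (b). Let*
$$\alpha\le e^{-C\log^2K},\qquad\varrho=1-\frac\gamma2\Big(1-g-\frac\varepsilon2\Big).$$
*Outside an event of probability at most $Ce^{-cn/K^2}$, and provided in case (a) that $\|x^0\|\le K\|A^{-1}b\|$, every sequence satisfying (4.1) converges to a solution of (1.1), and*
$$\|p(x^k)\|\le CK^2\varrho^k\|p(x^0)\|\qquad\text{for all }k\ge0.$$
*In case (b) the limit is $x^*$.*

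*Proof.* Put $L=n/K^2$, $\ell=\log K$, $\delta=\varepsilon/20$ and
$$\rho_j=1-\theta+\theta(g+j\delta).$$
Then $\varrho=\rho_{10}$ and $\varepsilon/2\le\varrho\le1-\theta\varepsilon/2$.

Let $c_0$ be given by Lemma 4.2, and set $s=\lfloor c_1L/\ell\rfloor$. The lower bound on $n$ will ensure $s\ge c_1L/(2\ell)$. Then
$$\log\Big[\binom n{2s}5^{2s}\Big]\le2c_1L\big(3+\log(5e/c_1)\big),$$
so the second condition in (4.2) holds for a small constant $c_1\le1$.

Let $\tau$ be as in Lemma 4.3, and put $\beta=\delta^{-1}\lceil n/(2s)\rceil^{1/2}$. We have $\beta\le CK^2$ and $\tau^{-1}\le K^C$. We can therefore choose $m=\lceil C_1\ell\rceil$, with a large constant $C_1$, so that
$$5K\varrho^m\le\frac12,\qquad2\beta\Big(\frac{\rho_1}{\rho_2}\Big)^m\le1,\qquad\Big(16+\frac{96\beta}{1-\varrho}\Big)K\varrho^m<\tau.\tag{4.4}$$
Finally, we take the constant in the hypothesis $L\ge C\ell^2$ so large that $2(m+2)\le s$ and $3m+3\le c_0L$. In case (b), the lemmas are applied conditionally on $(x^*,x^0)$.

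*Step 1: the first $m$ exact iterations.* Let $\hat x^k$ be the exact iterates from $x^0$, and let $\hat p_k=p(\hat x^k)$. Query $b$ in case (a), or $|x^*|$ in case (b), and then query $|\hat x^0|,\dots,|\hat x^m|$. These are $m+2$ adaptive queries.

Assume the conclusions of Lemmas 4.2 and 4.3 for them. This excludes probability at most $Ce^{-cL}$, because $(s/n)^{s/4}\le e^{-s\ell/2}$. We have
$$\hat p_{k+1}=(1-\theta)\hat p_k-S\big(|\hat x^{k+1}|-|\hat x^k|\big),\qquad\big\||\hat x^{k+1}|-|\hat x^k|\big\|\le\theta\|\hat p_k\|.$$
By (4.3), it follows that $\|\hat p_k\|\le\rho_1^k\|\hat p_0\|$ for $k\le m$.

We next find a centre $\bar x$ and a scale $\omega>0$ such that
$$\|\hat p_0\|\le12K\omega,\qquad\|\hat x^m-\bar x\|\le4K\omega\varrho^m,\qquad\|\bar x_T\|\ge\tau\omega\quad(|T|=s).\tag{4.5}$$

In case (a), take $\bar x=\hat x^m-(1-\theta)^mx^0$ and $\omega=\|\bar x\|$. The vector $\bar x$ is the image under $S$ of a combination of the queries, so Lemma 4.3 gives the third inequality. By (4.3),
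$$\|\hat p_0\|\le2\|x^0\|+\|Sb\|\le3K\|Sb\|,\qquad\|Sb\|\le\|\hat p_m\|+2\|\hat x^m\|\le5K\varrho^m\|Sb\|+2\omega.$$
Hence $0<\|Sb\|\le4\omega$, which gives the other two.

In case (b), take $\bar x=x^*$ and $\omega=\sqrt n$. Now $p(x)=x-x^*-S(|x|-|x^*|)$. So (4.3) gives $\|\hat p_0\|\le4\omega$ and $\|\hat x^m-x^*\|\le2\omega\rho_1^m$. The third inequality fails with probability at most
$$\binom ns\big(4\tau\sqrt{n/s}\big)^s\le(s/n)^s\le e^{-cL}.$$

Let $\mathcal B=\{x:\|x-\bar x\|<\tau\omega\}$. If $x_i\bar x_i\le0$, then $|\bar x_i|\le|x_i-\bar x_i|$. Therefore (4.5) implies
$$\#\{i:x_i\bar x_i\le0\}<s\qquad\text{for all }x\in\mathcal B.\tag{4.6}$$

*Step 2: an adapted norm.* Put $\bar D=D(\bar x)$ and $J=(1-\theta)I+\theta S\bar D$. For each support of size $2s$, fix a $1/2$-net of the unit vectors supported there. For a point $z$ of one of these nets, define
$$w_0=z,\qquad w_{j+1}=(1-\theta)w_j+\theta\bar DSw_j,$$
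so that $Sw_j=J^jSz$.

Extend the queries of Step 1 by $\bar DJ^jz$ for $0\le j<m$ and by $w_j$ for $0\le j\le m$. Since $\bar D$ is determined by the earlier answers, this gives $3m+3$ adaptive queries for each $z$. By Lemma 4.2 and a union bound, (4.3) holds for all these sequences outside an event of probability at most $Ce^{-c_0L/2}$.

By induction, $\|J^jz\|\le\rho_1^j$ and $\|w_j\|\le\rho_1^j$ for the net points. Passing from the nets to all $2s$-sparse vectors $z$, we obtain for $0\le j\le m$
$$\|J^jz\|\le2\rho_1^j\|z\|,\qquad\|J^jSz\|\le2\rho_1^j\|z\|,\qquad\|J^jSz\|_{(2s)}\le2\delta\rho_1^j\|z\|.\tag{4.7}$$

Let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of the vectors
$$\rho_2^{-j}J^jSz\quad\text{and}\quad\delta\rho_2^{-j}J^jz\qquad(0\le j<m,\ \ z\text{ is }2s\text{-sparse},\ \ \|z\|\le1).$$
We claim that, for all $y$ and all $2s$-sparse $z$,
$$\tfrac12\|y\|\le\|y\|_*\le\beta\|y\|,\quad\|y\|_{(2s)}\le2\delta\|y\|_*,\quad\|Sz\|_*\le\|z\|,\quad\|Jy\|_*\le\rho_2\|y\|_*.\tag{4.8}$$
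The upper bounds for $\|y\|$ and $\|y\|_{(2s)}$ hold on the generators by (4.7). The bound $\|Sz\|_*\le\|z\|$ holds by definition. The bound $\|y\|_*\le\beta\|y\|$ follows by splitting $y$ into $\lceil n/(2s)\rceil$ sparse blocks and using the Cauchy–Schwarz inequality.

For the last bound, $J/\rho_2$ maps each generator with $j<m-1$ to another generator. It maps a generator with $j=m-1$ to a vector of Euclidean norm at most $2(\rho_1/\rho_2)^m\le1/\beta$, which lies in the unit ball. This proves (4.8). The rest of the proof is deterministic.

*Step 3: contraction in $\mathcal B$.* Let $x$ and $x+h$ belong to $\mathcal B$. By (4.6),
$$|x+h|-|x|=\bar Dh+z,$$
where $z$ is $2s$-sparse and $|z_i|\le2|h_i|$. Hence, by (4.8),
$$\|Sz\|_*\le\|z\|\le2\|h\|_{(2s)}\le4\delta\|h\|_*.$$
The increment of the map $x\mapsto x-\theta p(x)$ is $Jh+\theta Sz$, and $\|Jh+\theta Sz\|_*\le\rho_6\|h\|_*$. So $\mathcal B$ contains at most one solution.

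Now let $h=-\theta p(x)+r$ with $\|r\|\le\alpha\|p(x)\|$. Then
$$p(x+h)=Jp(x)+(I-S\bar D)r-Sz,$$
and therefore
$$\|p(x+h)\|_*\le\big(\rho_6+2\alpha\beta(K+2)\big)\|p(x)\|_*\le\varrho\|p(x)\|_*,\tag{4.9}$$
provided that the constant in the bound on $\alpha$ is large enough.

*Step 4: the inexact iterates enter $\mathcal B$ and stay there.* Put $\Delta_k=\|x^k-\hat x^k\|$. The exact iteration map is $K$-Lipschitz, and $p$ is $2K$-Lipschitz. Thus, for $k<m$,
$$\Delta_{k+1}\le3K\Delta_k+\alpha\|\hat p_0\|,$$
and so $\Delta_k\le\alpha(3K)^k\|\hat p_0\|$ for $k\le m$.

Since $m=O(\ell)$, we may assume $\alpha\le\varrho^m(3K)^{-m-1}$. Together with (4.5), this gives
$$\|p(x^k)\|\le2\varrho^k\|\hat p_0\|\quad(k\le m),\qquad\|x^m-\bar x\|\le16K\omega\varrho^m.$$
In particular, $x^m\in\mathcal B$.

Suppose that $x^m,\dots,x^k\in\mathcal B$. By (4.8) and (4.9),
$$\|p(x^j)\|\le4\beta\varrho^j\|\hat p_0\|\qquad(m\le j\le k).\tag{4.10}$$
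The step from $x^j$ has length at most $2\|p(x^j)\|$. Therefore (4.4) and (4.5) give
$$\|x^{k+1}-\bar x\|\le\Big(16+\frac{96\beta}{1-\varrho}\Big)K\omega\varrho^m<\tau\omega.$$
By induction, (4.10) holds for all $j\ge m$. The step lengths are summable, and the limit is a zero of $p$ in $\mathcal B$. In case (b) it equals $x^*$ by Step 3. ∎

**Remark 4.1.** For fixed $K$, neither the rate nor the tolerance $\alpha$ depends on $n$. The bound $\varrho$ decreases as $\gamma$ increases to $2$, which is consistent with the choice $\gamma=1.98$ in the experiments of [9].

We can now state the threshold theorem.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$ and $\gamma\in(0,2]$. There are $c,C>0$ with the following property. Let $K\ge3$ and $n\ge C(K\log K)^2$. Let $A$ follow the orthogonal model with $\|A^{-1}\|\le K$, and let $b$ be an independent standard Gaussian vector. Then, with probability at least $1-Ce^{-cn/K^2}$:*

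*(i) If $g(A)\le1-\varepsilon$, then $A$ is universally solvable and (1.1) has exactly one solution. Algorithm 4.1 with $x^0=0$ and $\alpha\le e^{-C\log^2K}$ converges to it at the linear rate of Theorem 4.1.*

*(ii) If $g(A)\ge1+\varepsilon$, then (1.1) has no solution.*

*In both cases the expected number of solutions is exactly one.*

*Proof.* In case (i), apply Theorem 4.1 conditionally on $b$. It gives convergence to a solution, and hence $\mathbb P(N=0)\le Ce^{-cn/K^2}$. By (3.2), the same bound holds for $\mathbb P(N\ge2)$. Almost surely no solution has a zero entry. So on the event $\{N=1\}$, Lemmas 2.2(ii) and 2.3 show that $A$ is almost surely universally solvable.

Case (ii) follows from Theorem 3.3, since $g^2\ge1+\varepsilon$. The last assertion follows from Theorem 3.1 and Lemma 2.3. ∎

## 5 Examples

The following examples are analytical. They compare the new range with the worst-case conditions.

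**Example 5.1.** Take the orthogonal model with singular values $4,\dots,4,\frac14$. Then $g\to\frac14$ and $\|A^{-1}\|=4$, so Theorem 4.2(i) applies for large $n$.

Write $S=4vu^T+S'$, where $u,v$ are independent uniform unit vectors and $\|S'\|=\frac14$. For $D=\operatorname{diag}(\operatorname{sign}(u_iv_i))$ we have $u^TDv\to2/\pi$ in probability. Also $\|(I-S'D)^{-1}-I\|\le\frac13$, and $\frac2\pi-\frac13>\frac14$. Hence, with probability tending to one,
$$\det(I-SD)=\det(I-S'D)\,\big(1-4u^TD(I-S'D)^{-1}v\big)<0.$$
By [3, Theorem 2.1], the AVE is then not uniquely solvable for every $b$. Every sufficient condition for that property therefore fails on these matrices.

**Example 5.2.** Let $S$ have independent entries $g_0X_{ij}/\sqrt n$, where the $X_{ij}$ have a fixed symmetric density with variance one.

In the Gaussian case, $A$ follows the orthogonal model given its singular values, and $g\to g_0$ and $\|S\|\to2g_0$ in probability. The condition $\|A^{-1}\|\le1$ stops at $g_0=\frac12$. By Theorem 4.2, the true threshold for both solvability and convergence is $g_0=1$.

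Existence and uniqueness for $g_0<1$ do not require Gaussian entries. The argument for (3.3) applies to every such density. Moreover $\mathbb Ea_k^2=\binom nk k!\,(g_0^2/n)^k\le g_0^{2k}$, so (3.4) holds with $g_0$ in place of $g$, and $\nu$ is uniformly integrable. By [17], the spectral radius of $S$ tends to $g_0$ in probability. Hence $\mathbb E\nu\to0$. With probability tending to one, $A$ is universally solvable and the solution for a Gaussian $b$ is unique.

**Example 5.3.** Theorem 3.2 applies when $A$ itself has independent entries with a common symmetric density, as in the experiments of [10]. For $N(0,\varsigma^2)$ entries the bound can be evaluated as follows.

Let $y$ be an additional independent column with the same law. The vector $(A^{-1}y,-1)$ spans the kernel of $[A\ \ y]$, which is a uniformly distributed line. Thus $\mathbb P(\|A^{-1}y\|\ge t)\le C\sqrt n/t$. Given $A$, the Paley–Zygmund inequality shows that $\|A^{-1}y\|^2\ge\varsigma^2ng^2/2$ with probability at least $1/12$. Hence $\mathbb P(g\ge t)\le C/(\varsigma t)$, and Theorem 3.2 gives
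$$\mathbb P(A\text{ is universally solvable and }N=1)\ge1-C/\varsigma$$
for Gaussian $b$, in every dimension.

If $\varsigma/\log n\to\infty$, then $g\log n\to0$ in probability. Condition on the singular values and take $K=\max\{3,g\sqrt n\}$ in Theorem 4.2. It follows that (1.2) converges from $0$ with probability tending to one. In contrast, $\sigma_{\min}(A)$ is of order $\varsigma/\sqrt n$ [22], so the condition $\|A^{-1}\|\le1$ requires $\varsigma$ to be at least of order $\sqrt n$.

## 6 Conclusions

For matrices with random singular vectors, the AVE is governed by $g(A)=\|A^{-1}\|_F/\sqrt n$. Under the size restriction of Theorem 4.2, the following statements hold with high probability.

1. Below $g(A)=1$, every right-hand side admits a solution. A Gaussian right-hand side admits exactly one, and the exact and inexact Douglas–Rachford methods find it at a linear rate.
2. Above $g(A)=1$, a Gaussian right-hand side admits no solution.

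These are statements about typical data, and Theorem 4.1 assumes that the starting point is chosen independently of $A$. We have not proved convergence from all starting points simultaneously, or divergence of the iterates to infinity above the threshold. It also remains open whether the convergence and nonexistence results hold for sparse or non-Gaussian models.
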